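# A Five-Way Classification of Backdoor Evaluation in Default Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichte, Meier, and Schindler studied extension existence in default logic, parameterised by the size $k$ of a given strong backdoor. They obtained the upper bound para-NP for Horn and Krom targets and para-$\Delta_2^P$ for the monotone target. We classify the problem for every target specified by a Boolean constraint language (finite, or consisting of clauses) and a set of permitted numbers of negative arcs on dependency cycles. The problem is fixed-parameter tractable or complete for one of para-NP, $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$, para-$\Delta_2^P$, and para-$\Sigma_2^P$. The tractable targets include monotone and definite Horn theories, as well as Horn and Krom theories without even cycles. In the tractable cases we list all consistent extensions in time $2^{2^k+O(k)}n^{O(1)}$, and extension existence is equivalent to satisfiability of circuits with $2^k$ inputs. In the $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$ case, $2^k+1$ calls to a SAT oracle suffice. For $k\ge1$ this number is optimal unless the polynomial hierarchy collapses.

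## 1 Introduction

Reiter's default logic [3] adds to classical logic rules that may be applied as long as their justification is consistent with what is eventually believed. Deciding whether a propositional default theory has a consistent extension is $\Sigma_2^P$-complete [4]. There are two reasons for this: one has to choose the rules to apply, and one has to solve implication problems to verify the choice.

A strong backdoor [5] is a set of variables whose instantiation always leads into a fixed target class. Fichte, Meier, and Schindler [1] defined such backdoors for default theories. Their main evaluation theorem [1, Theorem 1] places extension existence in para-NP when the parameter is the size of a given Horn backdoor. Its corollaries give para-NP for Krom formulas, para-$\Delta_2^P$ for monotone formulas, and FPT for positive unit clauses.

We determine when a backdoor removes each of the two difficulties. A target is described by a constraint language $\Gamma$, which restricts the formulas, and a set $Z\subseteq\mathbb N$, which restricts the number of negative arcs on a cycle of dependencies between defaults. The setting of [1] is $Z=\mathbb N$, and $Z=\{0\}$ describes stratified theories.

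**Related Work.** The journal version [2] of [1] also treats Schaefer's classes and generalisations of Horn formulas. It reports a trichotomy into FPT, para-NP-complete, and para-$\Delta_2^P$-complete cases. We did not have access to its full text, and all numbered references are to the arXiv version of [1]. Without parameters, Chapdelaine, Hermann, and Schnoor [6] classified default logic by constraint languages, and Beyersdorff et al. [7] classified it by connectives.

Our dependency graph follows the literal graphs of Etherington [8] and of Papadimitriou and Sideri [9]. Cholewiński [10] studied a related notion of stratification. Dimopoulos, Magirou, and Papadimitriou [11] used feedback vertex sets to enumerate the extensions of theories without prerequisites and disjunctions. For logic programs, Lin and Zhao [12] showed that excluding even cycles gives tractability, and Fichte and Szeider [13] studied backdoors to such programs. Passing information between parts of a default theory through formulas over shared variables appears in the work of Amir [14].

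**Contribution.** Our main result, Theorem 1, is the classification in Table 1. There, *valid* means 0-valid or 1-valid, and $Z$ is *even-free* if it contains no positive even number.

| | $\Gamma$ Schaefer | $\Gamma$ not Schaefer |
|---|---|---|
| $\Gamma$ valid | FPT | $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$-complete |
| $\Gamma$ not valid, $Z$ even-free | FPT | para-$\Delta_2^P$-complete |
| $\Gamma$ not valid, $Z$ not even-free | para-NP-complete | para-$\Sigma_2^P$-complete |

*Table 1: Evaluation of a given backdoor, for $\Gamma$ finite or consisting of clauses.*

For $Z=\mathbb N$ the last row is essentially known [1, 2, 6]. The first two rows give the following improvements.

- The bound for the monotone target drops from para-$\Delta_2^P$ to FPT. The bounds for Horn and Krom drop from para-NP to FPT once even cycles are excluded from the target. Unless P = NP, no set $Z$ that permits an even cycle achieves this.
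- For valid non-Schaefer languages and fixed $k$, evaluation is complete for level $2^{2^k+1}-3$ of the Boolean hierarchy (Theorem 2). In particular, no valid target is para-$\Delta_2^P$-hard unless the polynomial hierarchy collapses.
- In both FPT cells, the optimal running time equals that of circuit satisfiability with $2^k$ inputs, up to factors polynomial in $2^k$ and the input size (Theorem 3).
- For valid or stratified targets over Horn, dual Horn, or Krom languages, the backdoor need not be given (Theorem 4).

Our algorithms guess the *set* of backdoor assignments that are consistent with an extension. The main structural step shows that this set determines the extension. We do not use the evaluation procedure of [1], which can miss extensions (Remark 1).

## 2 Preliminaries

**Parameterised Complexity.** We use the classes para-$C$ of Flum and Grohe [15] and fpt many-one reductions. A problem that is $C$-hard for one fixed parameter value is para-$C$-hard. The class para-$\Delta_2^P$ corresponds to fpt-algorithms with a SAT oracle. Its subclass $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$ allows only $f(k)$ oracle calls, for some computable $f$.

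A language is in level $\mathrm{BH}_r$ of the Boolean hierarchy if there are NP languages $L_1\supseteq\dots\supseteq L_r$ such that its members are the words lying in an odd number of the $L_i$. The problem LastSat asks, given formulas $\varphi_1,\dots,\varphi_r$, whether the largest index of a satisfiable formula is odd. This index is $0$ if none is satisfiable.

**Proposition 1.**

1. For fixed $r$, LastSat is $\mathrm{BH}_r$-complete [16]. With parameter $r$, it is $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$-complete [17], where it is called BH(level)-Sat.
2. A language decidable in polynomial time with a fixed number $q$ of adaptive SAT calls is in $\mathrm{coBH}_{2^q}$ [18].
3. If $\mathrm{BH}_r\subseteq\mathrm{coBH}_r$ for some $r\ge1$, then the polynomial hierarchy collapses [19].

**Propositional Logic.** A clause is a finite set of literals without a complementary pair. Unless stated otherwise, a formula is a finite set of clauses. We write $\top=\emptyset$ and $\bot=\{\emptyset\}$, identify $\neg\neg x$ with $x$, and identify an assignment with the conjunction of the literals it satisfies. A clause is *Horn* if it has at most one positive literal, *dual Horn* if it has at most one negative literal, and *Krom* if it has at most two literals.

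A *language* $\Gamma$ is a nonempty set of Boolean relations, none of them empty or full. We always assume that $\Gamma$ is finite or that each of its relations is defined by a single clause. A *constraint* $R(x_1,\dots,x_r)$ with $R\in\Gamma$ may repeat variables, and it is written in CNF as the set of its prime implicates. A *$\Gamma$-formula* is a conjunction of constraints and possibly the empty clause. As in the clause-induced classes of [1], the empty clause is admitted because it arises whenever all variables of a clause belong to the backdoor.

A language is *Horn*, *dual Horn*, or *Krom* if all its relations are definable by clauses of that kind. Each kind is closed under resolution and subclauses, so the $\Gamma$-formulas then consist of such clauses. A language is *affine* if all its relations are definable by linear systems over $\mathrm{GF}(2)$. It is *Schaefer* if it has one of these four properties.

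A language is *$c$-valid* if all its relations contain $(c,\dots,c)$, and *valid* if it is 0-valid or 1-valid. It is *complementive* if all its relations are closed under complementing tuples. For example, the positive clauses define the monotone formulas, and the clauses with exactly one positive literal define the definite Horn formulas. Both languages are Schaefer and 1-valid.

**Proposition 2** (Schaefer [20, Theorem 3.0]). If $\Gamma$ is not Schaefer, then every Boolean relation is definable by an existentially quantified conjunction of $\Gamma$-constraints in which the constants $0$ and $1$ may occur.

### 2.1 Default Logic

A *theory* $T=\langle W,D\rangle$ consists of a formula $W$ and a finite indexed family $D$ of defaults $\delta=\frac{\alpha_\delta:\beta_\delta}{\gamma_\delta}$. The three formulas of $\delta$ are its prerequisite, justification, and conclusion. We write $n$ for the size of $T$. For $X\subseteq D$ put
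$$\Phi(X)=W\wedge\bigwedge_{\delta\in X}\gamma_\delta,\qquad J(X)=\{\delta\in D\mid \Phi(X)\wedge\beta_\delta\text{ is satisfiable}\}.$$
For $J\subseteq D$, a set $X\subseteq J$ is *$J$-closed* if it contains every $\delta\in J$ with $\Phi(X)\models\alpha_\delta$. Let $\mathrm{cl}(J)$ be the least $J$-closed set. We call $G\subseteq D$ *stable* if $\Phi(G)$ is satisfiable and $G=\mathrm{cl}(J(G))$.

The equation $G=\mathrm{cl}(J(G))$ says two things. First, $G$ consists of exactly those $\delta\in J(G)$ with $\Phi(G)\models\alpha_\delta$. Second, $G$ has a *grounded order*, in which each prerequisite follows from $W$ and the earlier conclusions.

**Proposition 3** (Reiter [3]). The map $G\mapsto\mathrm{Th}(\Phi(G))$ is a bijection from the stable sets to the consistent extensions of $T$.

Here $\mathrm{Th}$ denotes deductive closure. We represent extensions by their stable sets.

### 2.2 The Implication Problem

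A *test* for $T$ asks whether a conjunction of formulas of $T$ and unit clauses is satisfiable. Whether such a conjunction implies a formula $\alpha$ is decided by one test per clause of $\alpha$. Hence $J(X)$, $\mathrm{cl}(J)$, and stability of a given set are computable in polynomial time with an oracle for tests.

**Lemma 1.** If $\Gamma$ is Schaefer, then satisfiability of a $\Gamma$-formula together with unit clauses is decidable in polynomial time.

*Proof.* The Horn, dual Horn, and Krom cases are standard. An affine language of clauses has only unit clauses and is Horn. So let $\Gamma$ be finite and affine, and let $\varphi$ be a $\Gamma$-formula without the empty clause. List the polynomially many constraints over the variables of $\varphi$ and one dummy variable. Keep those whose clauses all belong to $\varphi$. They form a linear system equivalent to $\varphi$, and Gaussian elimination applies. ∎

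## 3 Strong Backdoors

For $\theta\colon B\to\{0,1,\varepsilon\}$, the *reduct* $\varphi[\theta]$ is obtained by deleting the clauses that contain a true literal and then deleting all remaining literals over $B$. The value $\varepsilon$ makes neither literal of a variable true. The theory $T[\theta]$ is obtained by reducing every formula of $T$. For the constant map $\varepsilon$ we write $\varphi-B$ and $T-B$. These are the reducts of [1], except that we omit the fresh unit clauses used there to label conclusions. The labels do not affect membership in the targets of [1].

**Definition 1** (Dependency graph). The *implication graph* of $T$ has the literals over the variables of $T$ as vertices. It has an arc $\neg\ell\to\ell'$ whenever $\ell$ and $\ell'$ are distinct literals of a clause of $\Phi(D)$.

The *dependency graph* of $T$ has vertex set $D$ and the following arcs, where "reaches" refers to paths of length at least $0$ in the implication graph:

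- a *positive* arc $\eta\to\delta$ if a literal of $\gamma_\eta$ reaches a literal of $\alpha_\delta$;
- a *negative* arc $\eta\to\delta$ if a literal of $\gamma_\eta$ reaches the negation of a literal of $\beta_\delta$.

Both arcs may be present. Cycles are directed and simple, and loops count as cycles. The *weight* of a cycle is its number of negative arcs. A cycle is *even* if its weight is positive and even. A theory is *stratified* if all its cycles have weight $0$.

**Definition 2** (Strong backdoors). Let $\Gamma$ be a language and $Z\subseteq\mathbb N$. A set $B$ of variables of $T$ is a *strong $(\Gamma,Z)$-backdoor* if, for every $\theta\colon B\to\{0,1,\varepsilon\}$, all formulas of $T[\theta]$ are $\Gamma$-formulas and all cycles in its dependency graph have weight in $Z$.

**Lemma 2.** If $\Gamma$ is Schaefer and a strong $(\Gamma,Z)$-backdoor of size $k$ is given, then each test can be answered in time $2^kn^{O(1)}$.

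*Proof.* Apply Lemma 1 under each of the $2^k$ truth assignments to the backdoor. ∎

It remains to control the choice of defaults. For the rest of this section, fix a theory $T$ and a set $B$ of $k$ variables.

**Definition 3** (Trace). The *trace* of a formula $\varphi$ is
$$\mathrm{tr}(\varphi)=\{\tau\in\{0,1\}^B\mid\tau\wedge\varphi\text{ is satisfiable}\}.$$
The trace of $G\subseteq D$ is $\mathrm{tr}(\Phi(G))$.

**Example 1.** Let $B=\{b,c\}$, $W=\top$, and
$$D=\left\{\frac{\top:b\wedge c}{b\vee c},\ \frac{\top:\neg b\wedge\neg c}{\neg b\vee\neg c}\right\}.$$
The extensions are $\mathrm{Th}(b\vee c)$ and $\mathrm{Th}(\neg b\vee\neg c)$. Neither contains a literal, so both correspond to the three-valued assignment $(\varepsilon,\varepsilon)$. Their traces are different.

Call a theory *valid* if one constant assignment satisfies all its nonempty clauses. Every theory over a valid language is valid.

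**Lemma 3.** Let $T-B$ be valid. For nonempty $S\subseteq\{0,1\}^B$ put
$$J_S=\{\delta\in D\mid\mathrm{tr}(\beta_\delta)\cap S\ne\emptyset\},\qquad G_S=\mathrm{cl}(J_S).$$
Then $J_S$ is computable in time $2^kn^{O(1)}$. Every stable set with trace $S$ equals $G_S$, and $G_S$ is stable if its trace is $S$.

*Proof.* Let the constant $c$ witness validity, and let $\tau^c$ extend $\tau\in\{0,1\}^B$ by the value $c$. Every clause of $T$ with a variable outside $B$ is satisfied by $\tau^c$, and every other clause is decided by $\tau$. So for a conjunction $\varphi$ of formulas of $T$, we have $\tau\in\mathrm{tr}(\varphi)$ if and only if $\tau^c\models\varphi$.

This gives the time bound. It also gives $\mathrm{tr}(\Phi(X)\wedge\beta_\delta)=\mathrm{tr}(\Phi(X))\cap\mathrm{tr}(\beta_\delta)$. Hence $J(X)=J_S$ whenever $X$ has trace $S$, and both remaining claims follow. ∎

Without validity, conflicts can also occur outside $B$. The next lemma shows that, under an assignment from the trace, they follow the dependency graph. Let $\mathrm{In}^+(\delta)$ and $\mathrm{In}^-(\delta)$ be the sets of positive and negative in-neighbours of $\delta$ in the dependency graph of $T-B$.

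**Lemma 4.** Let $H\subseteq D$, $\tau\in\mathrm{tr}(\Phi(H))$, and $\delta\in D$.

1. $\tau\wedge\Phi(H)\models\alpha_\delta$ if and only if $\tau\wedge\Phi(H\cap\mathrm{In}^+(\delta))\models\alpha_\delta$.
2. $\tau\wedge\Phi(H)\wedge\beta_\delta$ is satisfiable if and only if $\tau\wedge\Phi(H\cap\mathrm{In}^-(\delta))\wedge\beta_\delta$ is satisfiable.

*Proof.* For (1), fix a clause of $\alpha_\delta$, let $Q$ be the conjunction of the negations of its literals, and put $H'=H\cap\mathrm{In}^+(\delta)$. For (2), put $Q=\beta_\delta$ and $H'=H\cap\mathrm{In}^-(\delta)$. In both cases it suffices to turn a model $\nu$ of $\tau\wedge\Phi(H')\wedge Q$ into a model of $\tau\wedge\Phi(H)\wedge Q$.

Let $U$ be the set of literals that reach the negation of a literal of $Q-B$ in the implication graph of $T-B$. The set $U$ is closed under predecessors. By Definition 1, every clause of $\Phi(H)$ that meets $U$ belongs to $\Phi(H')$.

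Choose a model $\mu$ of $\tau\wedge\Phi(H)$. Obtain $\lambda$ from $\mu$ by making false every literal of $U$ that is true under $\mu$ and false under $\nu$. Then $\lambda$ extends $\tau$. We use the following observation.

$(*)$ Let $\nu(m)=1$ for a literal $m$. If $\mu(m)=1$, then $\lambda(m)=1$. If $\mu(m)=0$, then $m$ is not over $B$, and $\lambda(m)=1$ provided that $\neg m\in U$.

Each clause of $Q$ has a literal $m$ true under $\nu$. If $m$ is not over $B$, then $\neg m\in U$. So $\lambda\models Q$ by $(*)$.

Now let $C$ be a clause of $\Phi(H)$, and pick $\ell\in C$ with $\mu(\ell)=1$. Suppose that $\lambda(\ell)=0$. Then $\ell\in U$ and $\nu(\ell)=0$. Thus $C$ belongs to $\Phi(H')$ and has a literal $m\ne\ell$ true under $\nu$. If $m$ is not over $B$, then $\neg m\to\ell$ is an arc, so $\neg m\in U$. By $(*)$ we get $\lambda(m)=1$. Hence $\lambda\models\Phi(H)$. ∎

We now apply Van Gelder's alternating fixed point [21] to a localised operator that depends on the guessed trace. The last step of the proof adapts the even-cycle argument for logic programs [12].

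**Lemma 5.** Suppose that the dependency graph of $T-B$ has no even cycle. Given a nonempty $S\subseteq\{0,1\}^B$, one can compute a set $L_S\subseteq D$ such that every stable set with trace $S$ equals $L_S$. This takes time $(2^kn)^{O(1)}$ with an oracle for tests.

*Proof.* For $\delta\in D$ and $X\subseteq D$, define two predicates:

- $p_\delta(X)$ holds if $\tau\wedge\Phi(X\cap\mathrm{In}^+(\delta))\models\alpha_\delta$ for all $\tau\in S$;
- $b_\delta(X)$ holds if $\tau\wedge\Phi(X\cap\mathrm{In}^-(\delta))\wedge\beta_\delta$ is unsatisfiable for all $\tau\in S$.

Both are monotone in $X$. Let $A(Y)$ be the least set $X$ that contains every $\delta$ for which $p_\delta(X)$ holds and $b_\delta(Y)$ fails. We compute it by inserting defaults one at a time, and we fix one such insertion order for each $Y$.

The operator $A$ is antitone. Therefore the sequence $L_0=\emptyset$, $L_{i+1}=A(A(L_i))$ increases and reaches a limit $L$ within $|D|$ steps. We output $L_S=L$, which meets the time bound. Let $G$ be stable with trace $S$.

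*Step 1: $A(G)=G$.* Every model of $\Phi(G)$ extends a member of $S$. Also $S\subseteq\mathrm{tr}(\Phi(H))$ for every $H\subseteq G$, so Lemma 4 applies to all such $H$ and all $\tau\in S$. It follows that $b_\delta(G)$ fails exactly for $\delta\in J(G)$. Moreover, $p_\delta(G)$ implies $\Phi(G)\models\alpha_\delta$. Since $G$ is $J(G)$-closed, we obtain $A(G)\subseteq G$.

For the converse, use induction along a grounded order of $G$. If $H$ is the set of predecessors of $\delta\in G$, then $\Phi(H)\models\alpha_\delta$, so $p_\delta(H)$ holds by Lemma 4. By induction $H\subseteq A(G)$, and $b_\delta(G)$ fails. Hence $\delta\in A(G)$.

*Step 2: Let $Y\subseteq Y'$ and $\delta\in A(Y)\setminus A(Y')$. Then $\delta$ has a negative in-neighbour in $Y'\setminus Y$, or a positive in-neighbour in $A(Y)\setminus A(Y')$ that was inserted into $A(Y)$ before $\delta$.*

Let $H$ be the set of defaults inserted into $A(Y)$ before $\delta$. Then $p_\delta(H)$ holds and $b_\delta(Y)$ fails. If $b_\delta(Y')$ holds, then $\mathrm{In}^-(\delta)$ meets $Y'\setminus Y$. Otherwise $p_\delta(A(Y'))$ fails, because $\delta\notin A(Y')$. By monotonicity, $H\cap\mathrm{In}^+(\delta)\not\subseteq A(Y')$, as required.

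*Step 3: $G=L$.* Put $V=A(L)$, so that $A(V)=L$. Step 1 and antitonicity give $L_i\subseteq G$ for all $i$, and thus $L\subseteq G\subseteq V$.

Apply Step 2 to the pairs $(G,V)$ and $(L,G)$. It shows that each member of one of the disjoint sets $G\setminus L$ and $V\setminus G$ has a negative in-neighbour in the other set or an earlier positive in-neighbour in its own set. Choose one such arc for each member.

If $G\ne L$, following the chosen arcs backwards yields a cycle. Its negative arcs are exactly the arcs that switch between the two sets, so its weight is even. Its weight is not $0$, since insertion times strictly decrease when positive arcs are followed backwards. This is an even cycle, a contradiction. ∎

**Corollary 1.** Suppose that $T-B$ is valid or has no even cycle. Then distinct stable sets have distinct traces. Given $S$, one can find the stable set with trace $S$, or report that there is none, in time $(2^kn)^{O(1)}$ with an oracle for tests.

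*Proof.* Stable sets have nonempty traces. Compute the candidate from Lemma 3 or Lemma 5, and check its stability and its trace. ∎

## 4 Backdoor Evaluation

For a fixed language $\Gamma$ and a fixed set $Z\subseteq\mathbb N$, we consider the following problem.

> **Problem:** $\mathrm{Eval}(\Gamma,Z)$
> **Input:** A theory $T$ and a strong $(\Gamma,Z)$-backdoor $B$ of $T$.
> **Parameter:** $k=|B|$.
> **Question:** Does $T$ have a consistent extension?

As in [1], it is a promise that $B$ is a backdoor. All our reductions respect this promise.

**Theorem 1.** Let $\Gamma$ be a language that is finite or consists of clauses, and let $Z\subseteq\mathbb N$.

1. If $\Gamma$ is Schaefer, and $\Gamma$ is valid or $Z$ is even-free, then $\mathrm{Eval}(\Gamma,Z)$ is in FPT. All consistent extensions can be listed in time $2^{2^k+O(k)}n^{O(1)}$.
2. If $\Gamma$ is Schaefer and (1) does not apply, then the problem is para-NP-complete.
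3. If $\Gamma$ is valid and not Schaefer, then it is $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$-complete.
4. If $\Gamma$ is neither valid nor Schaefer and $Z$ is even-free, then it is para-$\Delta_2^P$-complete.
5. Otherwise it is para-$\Sigma_2^P$-complete.

*Proof.* In cases (1) and (4), apply Corollary 1 to every $S\subseteq\{0,1\}^B$. Answer the tests by Lemma 2 in case (1), and by a SAT oracle in case (4). In cases (2) and (5), guess $G\subseteq D$ and check its stability, again using Lemma 2 or a SAT oracle, respectively. The lower bounds in cases (2), (4), and (5) are Lemma 8 below. Case (3) is part of Theorem 2. ∎

**Corollary 2.** Backdoor evaluation is fixed-parameter tractable for the monotone and definite Horn targets. It is also fixed-parameter tractable for the targets of Horn, dual Horn, or Krom theories without even cycles.

### 4.1 Lower Bounds

We first simulate constants, using a standard construction from constraint satisfaction.

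**Lemma 6.** Let $\Gamma$ be a language.

1. There is a $\Gamma$-formula $K(t,f)$ that has $(1,0)$ as a model. It has $(c,c)$ as a model exactly if $\Gamma$ is $c$-valid, and $(0,1)$ exactly if $\Gamma$ is complementive.
2. Let $\Gamma$ not be Schaefer. From an arbitrary propositional formula $\psi$, one can compute in polynomial time a $\Gamma$-formula $\Psi_\psi(t,f)$ with fresh auxiliary variables. An assignment satisfies $\psi$ exactly if it extends to a model of $\Psi_\psi$ with $(t,f)=(1,0)$.
3. In the situation of (2), there is a constraint $q(t,f)$ such that $K\wedge\Psi_\psi\models q$ if and only if $\psi$ is unsatisfiable.

*Proof.* For $R\in\Gamma$ and a tuple $u$ of the same arity, let $R_u(t,f)$ be the constraint obtained by writing $t$ for each $1$ and $f$ for each $0$ in $u$.

(1) Let $K$ be the conjunction of all $R_u$ with $R\in\Gamma$ and $u\in R$. It is finite because there are finitely many clauses over two variables. A pair $(a,b)$ satisfies $K$ exactly if the map $1\mapsto a$, $0\mapsto b$ preserves every relation of $\Gamma$.

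(2) Introduce a variable for each gate of $\psi$. Express the gate equations and the truth of the output by fixed definitions from Proposition 2. Then replace the constants $1$ and $0$ by $t$ and $f$.

(3) Choose $R\in\Gamma$ and $u\notin R$, and put $q=R_u$. The pair $(1,0)$ falsifies $q$, so the implication fails if $\psi$ is satisfiable.

Conversely, take a model of $K\wedge\Psi_\psi\wedge\neg q$. If it had $t=f=c$, then $\Gamma$ would be $c$-valid and $q$ would hold. If it has $(t,f)=(0,1)$, then $\Gamma$ is complementive and we complement the model. We thus obtain a model of $\Psi_\psi$ with $(t,f)=(1,0)$, so $\psi$ is satisfiable. ∎

In a *block theory*, the variables are partitioned into blocks. Its knowledge base is a conjunction of arbitrary propositional formulas $w_b$, one over each block $b$. Every formula in a default is $\bot$ or a possibly empty conjunction of literals. The *block graph* has a positive arc $\eta\to\delta$ if $\gamma_\eta$ and $\alpha_\delta$ mention a common block, and a negative arc if $\gamma_\eta$ and $\beta_\delta$ do.

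**Lemma 7.** Let $\Gamma$ not be valid, and let a block theory be given. Suppose that $\Gamma$ is not Schaefer or that every $w_b$ is $\top$. Then one can compute in polynomial time a theory of $\Gamma$-formulas that has the same stable sets and whose dependency graph is a subgraph of the block graph.

*Proof.* Add fresh variables $t_b,f_b$ to each block $b$. Replace $w_b$ by $K(t_b,f_b)\wedge\Psi_{w_b}(t_b,f_b)$, omitting the second conjunct if $w_b=\top$. Its auxiliary variables also join the block. In the defaults, replace a literal $x$ of block $b$ by $K(x,f_b)$, and a literal $\neg x$ by $K(t_b,x)$.

Since $\Gamma$ is not valid, $K(t,f)$ is equivalent to $t\ne f$ if $\Gamma$ is complementive, and to $t\wedge\neg f$ otherwise. In the first case, complementing all variables of one block preserves the truth value of every new formula. In both cases, therefore, we may restrict attention to models of the knowledge base with $(t_b,f_b)=(1,0)$ for all $b$.

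Under this restriction, the translation of a literal is equivalent to that literal. The new knowledge base is equivalent to the old one after projecting out the auxiliary variables. Thus satisfiability of $\Phi(X)$, of $\Phi(X)\wedge\beta_\delta$, and of $\Phi(X)\wedge\neg\alpha_\delta$ is unchanged for all $X$ and $\delta$. So the stable sets are unchanged.

Finally, every clause lies within one block, and hence so does every path in the implication graph. ∎

**Lemma 8.** In cases (2), (4), and (5) of Theorem 1, $\mathrm{Eval}(\Gamma,Z)$ with $k=0$ is hard for NP, $\Delta_2^P$, and $\Sigma_2^P$, respectively.

*Proof.* By Lemma 7 it suffices to construct block theories whose block graphs have only cycle weights in $Z$. In case (2), every $w_b$ must be $\top$. A variable for which we specify no block forms its own block, with $w_b=\top$.

In cases (2) and (5), fix $2m\in Z$ with $m\ge1$. For each variable $x_i$ to be guessed, take the defaults
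$$\frac{\top:\neg c_{i,j-1}}{c_{i,j}}\qquad(j\in\mathbb Z/2m\mathbb Z).$$
They form one cycle of weight $2m$. A stable set contains the default with index $j$ exactly if it omits the one with index $j-1$. So it derives exactly one of $c_{i,0}$ and $c_{i,1}$, and both choices are stable for this gadget alone. We read $c_{i,v}$ as the choice $x_i=v$.

*Case (2).* Given a 3-CNF formula, add one default for each clause. Its prerequisite is the conjunction of the $c_{i,v}$ that describe the falsifying assignment of the clause, its justification is $\top$, and its conclusion is $\bot$. The stable sets correspond to the satisfying assignments, and no cycle is added.

*Case (5).* Given $\exists\bar x\,\forall\bar y\,\psi$, add a block consisting of $\bar x$, $\bar y$, and a variable $o$, with the formula $o\leftrightarrow\psi$. Add the defaults
$$\frac{c_{i,1}:\top}{x_i},\qquad\frac{c_{i,0}:\top}{\neg x_i},\qquad\frac{\top:\neg o}{\bot}.$$
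A choice of values for $\bar x$ yields a stable set exactly if the last default is blocked. This means that $\psi$ holds for all $\bar y$. Again no cycle is added.

*Case (4).* It is $\Delta_2^P$-complete to decide whether a formula $\psi(x_1,\dots,x_s)$ is satisfiable and has $x_s=1$ in its lexicographically largest model [22]. For each $j\le s$, take a block $\{x^j_1,\dots,x^j_s,o_j\}$ with the formula $o_j\leftrightarrow(\psi(\bar x^j)\wedge x^j_j)$. Take the defaults
$$\frac{\top:o_j}{c_j}\quad(j\le s),\qquad\frac{c_i:\top}{x^j_i},\quad\frac{\top:\neg c_i}{\neg x^j_i}\quad(i<j\le s).$$
By induction on $j$, they have exactly one stable set. It derives $c_j$ exactly if $\psi$ has a model with $x_j=1$ that agrees with the bits $c_1,\dots,c_{j-1}$ already determined, where an underived $c_i$ is read as $0$. So the $c_j$ describe the largest model if there is one, and none is derived otherwise. Adding $\frac{\top:\neg c_s}{\bot}$ completes the reduction. The block graph is acyclic. ∎

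### 4.2 The Number of Oracle Calls

The next two reductions use a nonempty backdoor. In both, an *atom* is a copy of a fixed relation of $\Gamma$ on its own fresh, distinct variables. An atom is satisfiable and is not a tautology. Hence, if $\Phi(X)$ is satisfiable, it implies an atom exactly if that atom is the conclusion of a default in $X$.

For each $\tau\in\{0,1\}^B$ we use an atom $a_\tau$ and the default
$$\pi_\tau=\frac{\top:\tau}{a_\tau}.$$
A stable set with trace $S$ contains $\pi_\tau$ if and only if $\tau\in S$.

**Theorem 2.** Let $\Gamma$ be valid and not Schaefer, and let $Z\subseteq\mathbb N$.

1. For each fixed $k$, the restriction of $\mathrm{Eval}(\Gamma,Z)$ to backdoors of size $k$ is $\mathrm{BH}_r$-complete, where $r=2^{2^k+1}-3$.
2. $\mathrm{Eval}(\Gamma,Z)$ is $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$-complete and is solvable in fpt-time with $2^k+1$ SAT calls.
3. For no fixed $k\ge1$ is it solvable in polynomial time with $2^k$ SAT calls, unless the polynomial hierarchy collapses.

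*Proof.* Put $M=2^{2^k}-2$. Then $r=2M+1$, and $\{0,1\}^B$ has $M+1$ nonempty subsets.

*Upper bounds.* We certify non-derivability by closed sets (compare [23]) and then use the mind-change technique [18]. For nonempty $S$, let $S'$ be the trace of the set $G_S$ from Lemma 3. A consistent extension exists exactly if $S'=S$ for some nonempty $S$.

Since $G_S$ is the least $J_S$-closed set, we have $\tau\in S'$ exactly if $\tau\wedge\Phi(X)$ is satisfiable for some $J_S$-closed set $X$. Closedness is certified by a model of $\Phi(X)\wedge\neg\alpha_\delta$ for each $\delta\in J_S\setminus X$. So the conditions $S\subseteq S'$ and $S\subsetneq S'$ have certificates that can be checked in time $(2^kn)^{O(1)}$.

Let $d\le M$ be the number of nonempty sets with $S\subsetneq S'$. Put $h=2d+1$ if a consistent extension exists, and $h=2d$ otherwise. Then:

- $h\ge2j$ exactly if at least $j$ nonempty sets satisfy $S\subsetneq S'$;
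- $h\ge2j+1$ exactly if at least $j$ nonempty sets satisfy $S\subsetneq S'$ and at least $j+1$ satisfy $S\subseteq S'$.

Each condition $h\ge i$ can therefore be translated into a SAT instance in fpt-time. We have $0\le h\le r$, and the answer is yes exactly if $h$ is odd. This proves membership in $\mathrm{BH}_r$ for fixed $k$. Binary search finds $h$ with $2^k+1$ calls.

*Lower bounds.* Let $\varphi_1,\dots,\varphi_r$ be an instance of LastSat, and let $h$ now be the largest index of a satisfiable formula. The formula $\psi_i=\bigvee_{j\ge i}\varphi_j$ is unsatisfiable exactly if $i>h$.

Apply Lemma 6 to the formulas $\psi_i$, using pairwise disjoint sets of variables. Let $W$ be the conjunction of the resulting formulas $K\wedge\Psi_{\psi_i}$, and let $q_i$ be the corresponding constraints. Since $\Gamma$ is valid, $W$ is satisfiable. Moreover, $W\models q_i$ exactly if $i>h$.

Take a set $B$ of $k$ fresh variables. List the nonempty subsets of $\{0,1\}^B$ by nondecreasing size as $S_0,\dots,S_M$. Thus $S_j\subseteq S_i$ implies $j\le i$. Let $\chi_j$ be a formula over $B$ whose set of models is $S_j$, and put $e_j=\bigwedge_{\tau\in S_j}a_\tau$. The defaults are all $\pi_\tau$ together with
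$$\sigma_j=\frac{e_j\wedge q_{2j+1}:\top}{\bot}\quad(0\le j\le M),\qquad\rho_j=\frac{e_j\wedge q_{2j+2}:\top}{\chi_j}\quad(0\le j<M).$$

Every formula is either over $B$, and so reduces to $\top$ or $\bot$, or is a $\Gamma$-formula that avoids $B$. In every reduct, dependency arcs lead only from the $\pi_\tau$ to the other defaults. Hence $B$ is a strong $(\Gamma,Z)$-backdoor. No conclusion shares a variable with $W$ or with any $q_i$. Thus a satisfiable $\Phi(X)$ implies $q_i$ exactly if $i>h$.

Let $G$ be stable with trace $S_i$. Then $\Phi(G)\models e_j$ exactly if $S_j\subseteq S_i$. Since $\sigma_i\notin G$, we have $h\ge2i+1$. If $i=M$, then $h=r$. If $i<M$, then the trace is a proper subset of $\{0,1\}^B$, so $G$ contains some $\rho_j$. This requires $j\le i$ and $h<2j+2$. In both cases $h=2i+1$.

Conversely, let $h=2i+1$. Let $G$ consist of the $\pi_\tau$ with $\tau\in S_i$, followed by $\rho_i$ if $i<M$. This order is grounded, and $G$ has trace $S_i$. The other $\pi_\tau$ are blocked. For $j>i$, the formula $e_j$ is not implied. For the remaining $\sigma_j$ and $\rho_j$ outside $G$, the required constraint $q$ has index at most $h$ and is not implied. So $G$ is stable.

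Proposition 1(1) now gives (1). For (2), pad a LastSat instance with unsatisfiable formulas up to the next length of the form $2^{2^k+1}-3$. The construction is then an fpt-reduction. For (3), note that $r\ge2^{2^k}$ when $k\ge1$. By Proposition 1(2), an algorithm with $2^k$ calls would give $\mathrm{BH}_r\subseteq\mathrm{coBH}_{2^{2^k}}\subseteq\mathrm{coBH}_r$, and Proposition 1(3) applies. ∎

### 4.3 The Running Time in the Tractable Cases

The algorithm of Theorem 1(1) searches through all traces. We show that any saving on this search is equivalent to the same saving for circuit satisfiability. The size of a circuit includes its inputs.

**Theorem 3.** Let $\Gamma$ and $Z$ be as in Theorem 1(1), and let $g\colon\mathbb N\to\mathbb N_{\ge1}$. The following are equivalent.

1. $\mathrm{Eval}(\Gamma,Z)$ is solvable in time $g(k)\,(2^kn)^{O(1)}$.
2. Satisfiability of Boolean circuits of size $s$ with $2^k$ inputs is decidable in time $g(k)\,s^{O(1)}$.

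In particular, $\mathrm{Eval}(\Gamma,Z)$ has no $2^{O(k)}n^{O(1)}$-time algorithm unless P = NP.

*Proof.* Identify strings of $2^k$ bits with sets $S\subseteq\{0,1\}^B$. By Corollary 1 and Lemma 2, we can decide in time $(2^kn)^{O(1)}$ whether $S$ is the trace of a stable set. Compiling this procedure into a circuit with input $S$ shows that (2) implies (1).

For the converse, let $F$ be a circuit with $2^k$ inputs, and let $1\le w\le2^k$. We construct in polynomial time a theory whose stable sets correspond bijectively to the sets $S$ with $|S|=w$ and $F(S)=1$. Trying all $w$, and evaluating $F(\emptyset)$ directly, then proves (2).

We use Berkowitz's pseudo-complements [24]. Let $m_\tau(S)=1$ exactly if $|S\setminus\{\tau\}|\ge w$. These threshold functions have monotone circuits of polynomial size. If $|S|=w$, then $m_\tau(S)=1$ exactly if $\tau\notin S$. Push the negations of $\neg F$ to the inputs, and replace each negated input $\tau$ by $m_\tau$. We obtain a monotone circuit that contains all gates $m_\tau$ and has a gate $z$ computing $\neg F$ on sets of size $w$.

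Give each gate $v$ an atom $a_v$, and put $W=\top$. The defaults are the following:

- $\pi_\tau$ for each input $\tau$;
- $\frac{a_u\wedge a_{u'}:\top}{a_v}$ for each gate $v=u\wedge u'$;
- $\frac{a_u:\top}{a_v}$ and $\frac{a_{u'}:\top}{a_v}$ for each gate $v=u\vee u'$;
- $\frac{\top:\top}{a_v}$ for each constant gate $v=1$;
- $\frac{a_{m_\tau}:\top}{\neg\tau}$ for each $\tau$, where $\neg\tau$ is written as a clause;
- $\frac{a_z:\top}{\bot}$.

All reducts consist of $\Gamma$-formulas, and their dependency arcs follow the wires of the circuit. Hence $B$ is a strong $(\Gamma,Z)$-backdoor.

Let $G$ be stable with trace $S$. By induction over the circuit, $G$ derives exactly the atoms of the gates that are true on $S$. Therefore $S$ determines $G$, the gate $z$ is false on $S$, and
$$S=\{\tau\mid m_\tau(S)=0\}.$$
Since $S$ has a member, this equation gives $|S|\le w$. If $|S|<w$, its right-hand side would be all of $\{0,1\}^B$, which contradicts $|S|<w\le2^k$. So $|S|=w$ and $F(S)=1$.

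Conversely, let $|S|=w$ and $F(S)=1$. Take the $\pi_\tau$ with $\tau\in S$, and then apply the defaults with justification $\top$ as long as possible. The resulting set is grounded, does not derive $a_z$, and has trace $S$. It is therefore stable.

The last assertion follows by padding the number of inputs of an arbitrary circuit to a power of two. ∎

**Remark 1.** Take positive unit clauses as atoms, $F\equiv1$, and $w=2^{k-1}$. The construction gives $\binom{2^k}{2^{k-1}}$ consistent extensions, which is $70$ for $k=3$. Each of the $27$ reducts has at most one consistent extension, by Lemma 3 with an empty backdoor. This remains true when the labels of [1] are added. So [1, Lemma 4], which recovers every extension from an extension of a reduct, does not hold as stated. The evaluation bounds stated in [1] do hold, and they follow from Theorem 1.

## 5 Backdoor Detection

Corollary 1 and Lemma 2 may be applied to two different sets of variables. We can therefore search for these sets separately, and approximate solutions suffice. We use the following result.

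**Proposition 4** (Chitnis, Cygan, Hajiaghayi, and Marx [25]). Given a digraph of size $n$ with marked arcs and an integer $p$, one can find in time $2^{O(p^3)}n^{O(1)}$ a set of at most $p$ vertices that meets every closed walk through a marked arc, or decide that there is none.

**Theorem 4.** Let $\Gamma$ be Horn, dual Horn, or Krom. Suppose that $T$ has a strong $(\Gamma,Z)$-backdoor of size $k$, where neither the backdoor nor $k$ is given. Then all consistent extensions of $T$ can be listed

1. in time $2^{2^k+O(k)}n^{O(1)}$ if $\Gamma$ is valid, and
2. in time $2^{4^k+O(k)}n^{O(1)}$ if $Z=\{0\}$.

*Proof.* Let $B$ be the unknown backdoor. We run the searches below with increasing size bounds until they succeed.

First we find a set $B_1$ of size at most $k$ such that $T-B_1$ is Horn, dual Horn, or Krom, as appropriate; compare [1, Theorem 2]. A violating clause has two positive literals, two negative literals, or three literals, respectively. One of their variables belongs to $B$, so branching takes time $3^kn^{O(1)}$. The three classes are closed under subclauses, so $B_1$ is a strong backdoor to the respective class. By Lemma 2, every test now takes time $2^kn^{O(1)}$.

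It remains to find a set $B_2$ to which Corollary 1 applies.

(1) By symmetry, let $\Gamma$ be 1-valid. Start with $B_2=\emptyset$. While $T-B_2$ has a nonempty clause without positive literals, add the variables of that clause to $B_2$. This preserves $B_2\subseteq B$: the corresponding clause of $T-B$ has no positive literal either, and must therefore be empty. On termination, $T-B_2$ is valid and $|B_2|\le k$.

(2) Extend the implication graph of $T$ as follows. For each default $\delta$ and each literal $\ell'$ of $\gamma_\delta$, add an arc $\ell\to\ell'$ for every literal $\ell$ of $\alpha_\delta$, and a marked arc $\neg\ell\to\ell'$ for every literal $\ell$ of $\beta_\delta$. Call the result $H(T)$. For every set $X$ of variables, $H(T-X)$ is obtained from $H(T)$ by deleting the literals over $X$.

We claim that $T-X$ is stratified exactly if $H(T-X)$ has no closed walk through a marked arc. A dependency cycle of positive weight expands into such a walk, using the paths that witness its arcs. Conversely, cutting such a walk at the arcs contributed by defaults gives a closed walk in the dependency graph with a negative arc. That arc lies on a cycle. This proves the claim.

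The $2k$ literals over $B$ therefore meet all closed walks through marked arcs in $H(T)$. Proposition 4 finds at most $2k$ literals with the same property. Let $B_2$ be the set of their variables. Then $|B_2|\le2k$ and $T-B_2$ is stratified, so it has no even cycle.

In both cases, applying Corollary 1 to every subset of $\{0,1\}^{B_2}$ gives the stated time. ∎

## 6 Conclusion

We have classified the evaluation of given strong backdoors for all targets defined by a finite or clausal Boolean language and a set of permitted cycle weights. A Schaefer language makes the implication tests fixed-parameter tractable. Validity, or the absence of even cycles, makes an extension recoverable from its trace. Evaluation is fixed-parameter tractable when both conditions hold, and para-NP-hard otherwise.

Two questions remain when no backdoor is given. Theorem 4 does not cover affine languages or general even-free sets $Z$. For stratified targets, we do not know whether its exponent $4^k$ can be reduced to $2^k$.

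## References

1. J. K. Fichte, A. Meier, I. Schindler. Strong backdoors for default logic. *SAT 2016*, LNCS 9710, 45–59. arXiv:1602.06052.
2. J. K. Fichte, A. Meier, I. Schindler. Strong backdoors for default logic. *ACM Trans. Comput. Log.* 25, 2024.
3. R. Reiter. A logic for default reasoning. *Artif. Intell.* 13, 1980.
4. G. Gottlob. Complexity results for nonmonotonic logics. *J. Log. Comput.* 2, 1992.
5. R. Williams, C. Gomes, B. Selman. Backdoors to typical case complexity. *IJCAI 2003*.
6. P. Chapdelaine, M. Hermann, I. Schnoor. Complexity of default logic on generalized conjunctive queries. *LPNMR 2007*.
7. O. Beyersdorff, A. Meier, M. Thomas, H. Vollmer. The complexity of reasoning for fragments of default logic. *J. Log. Comput.* 22, 2012.
8. D. W. Etherington. Formalizing nonmonotonic reasoning systems. *Artif. Intell.* 31, 1987.
9. C. H. Papadimitriou, M. Sideri. Default theories that always have extensions. *Artif. Intell.* 69, 1994.
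10. P. Cholewiński. Stratified default theories. *CSL 1994*, Springer, 1995, 456–470.
11. Y. Dimopoulos, V. Magirou, C. H. Papadimitriou. On kernels, defaults and even graphs. *Ann. Math. Artif. Intell.* 20, 1997.
12. F. Lin, X. Zhao. On odd and even cycles in normal logic programs. *AAAI 2004*.
13. J. K. Fichte, S. Szeider. Backdoors to tractable answer set programming. *Artif. Intell.* 220, 2015.
14. E. Amir. Interpolation theorems for nonmonotonic reasoning systems. *JELIA 2002*.
15. J. Flum, M. Grohe. Describing parameterized complexity classes. *Inf. Comput.* 187, 2003.
16. J.-Y. Cai, T. Gundermann, J. Hartmanis, L. Hemachandra, V. Sewelson, K. Wagner, G. Wechsung. The Boolean hierarchy I: Structural properties. *SIAM J. Comput.* 17, 1988.
17. U. Endriss, R. de Haan, S. Szeider. Parameterized complexity results for agenda safety in judgment aggregation. *AAMAS 2015*. Extended version: TU Wien report AC-TR-16-005.
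18. R. Beigel. Bounded queries to SAT and the Boolean hierarchy. *Theor. Comput. Sci.* 84, 1991.
19. J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM J. Comput.* 17, 1988.
20. T. J. Schaefer. The complexity of satisfiability problems. *STOC 1978*.
21. A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.* 47, 1993.
22. M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36, 1988.
23. R. Rosati. Model checking for nonmonotonic logics: Algorithms and complexity. *IJCAI 1999*.
24. S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
25. R. Chitnis, M. Cygan, M. Hajiaghayi, D. Marx. Directed subset feedback vertex set is fixed-parameter tractable. *ACM Trans. Algorithms* 11, 2015. arXiv:1205.1271.
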